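# Efficiency of the TOWER Method for Removing Noise From Data: The Best Constant Over All Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract—** The TOWER method corrects a first guess, or predictor, of the wavelet coefficients of a signal. Amato and Jin proved that it has the optimal rate on Sobolev classes when the predictor comes from regularization. We determine how far the constant can be lowered by any choice of predictor, for white Gaussian noise of known variance and Sobolev balls defined through the wavelet coefficients. For smoothness $p\ge1/2$, dyadic weights and large samples, every TOWER estimator has a larger maximal risk than suitably tuned plain regularization has at twice the noise variance. This holds even if the predictor knows the signal. For every $p>0$, the least maximal risk over data-driven predictors is given, up to a factor $1+o(1)$, by a scalar variational problem. It is attained without knowledge of the smoothness or the radius. The optimal scalar rule is unique, and it keeps and discards on infinitely many alternating intervals. As a consequence, Red-, Hard- and Soft-TOWER miss the best constant however they are tuned. For the norm with linear weights, and with randomization allowed, the efficiency of TOWER is at most $(4p+1)/(8p+8)$, that of the best subset selection is exactly $p/(p+1)$, and that of the best corrector with $m$ branches is $1-\Theta(m^{-2})$.

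**Index Terms—** Adaptive estimation, denoising, lower bound, minimax risk, Pinsker constant, regularization, thresholding, TOWER, wavelets.

## I. INTRODUCTION

The best linear shrinkage of a noisy wavelet coefficient is the Wiener factor, which depends on the unknown coefficient. A natural remedy is to insert a first guess into this factor and iterate. The limit of the iteration is the TOWER estimator of Amato and Angelini [1]. The same limit appears in generalized ridge regression [11] and, with a tuning constant, in broken adaptive ridge regression for orthogonal designs [4].

Amato and Jin [2] analyzed the Red-TOWER method, whose predictor is obtained by wavelet regularization. They proved that its risk on $H^p$ has the optimal order $N^{-2p/(2p+1)}$. Their experiments showed that the correction improves several predictors on standard test signals. Since the order cannot be improved, the remaining question on these classes concerns the constant. The predictor is an arbitrary function of all the data, so one might hope that a good predictor makes the constant optimal too.

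Much is known about constants for other classes of estimators. Pinsker [12] found the minimax constant on ellipsoids, and Efromovich and Pinsker [9] attained it adaptively. Regularization was compared with this bound in [3], and truncation to a fixed set of coefficients in [8]. Donoho and Johnstone [5], [7] treated unrestricted estimators and fixed thresholds on $\ell_p$ and Besov bodies, and Zhang [14] obtained exact adaptation on Besov bodies. These results do not cover an estimator whose possible outputs are prescribed but whose choice among them is arbitrary. TOWER is such an estimator, and we know of no lower bound for it over all predictors beyond Pinsker's.

In this paper, we find the best constant and a predictor that attains it. The constant is given by a variational formula with explicit two-sided bounds, not in closed form. We borrow the reduction to a scalar Bayes problem, and the use of analyticity in that problem, from [5], [7] and [12]. The blockwise risk estimation with a preliminary energy test follows [6] and [9].

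Section II fixes the notation. Section III gives the lower bound for all predictors, the optimal rule and the exact asymptotic risk. Section IV compares TOWER with other correctors, and Section V contains the conclusions. The adaptive predictor is constructed in the Appendix.

## II. BACKGROUND AND NOTATIONS

We observe $y_i=f(x_i)+\sigma z_i$ at $N=2^J$ equispaced nodes, where the $z_i$ are independent standard normal variables and $\sigma$ is known. Let $Y_k$ and $F_k$, $0\le k<N$, be the orthogonal discrete wavelet transforms of $y/\sqrt N$ and $f/\sqrt N$. Level $j$ consists of the indices $2^j\le k<2^{j+1}$, and $k=0$ forms a level of its own. With $\epsilon=\sigma/\sqrt N$, $X_k=Y_k/\epsilon$ and $\theta_k=F_k/\epsilon$, we have
$$X_k=\theta_k+Z_k,\qquad Z_k\ \text{independent }N(0,1). \tag{1}$$

The Wiener iteration is $u\mapsto Y_ku^2/(u^2+\epsilon^2)$. For $|X_k|>2$, its nonzero fixed points are $\epsilon q(X_k)$ and $\epsilon/q(X_k)$, where
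$$q(x)=\frac x2\Big(1+\sqrt{1-4/x^2}\Big)\quad(|x|>2),\qquad q(x)=0\quad(|x|\le2). \tag{2}$$
Note that $|q(x)-x|\le2$ for all $x$, and that $x=q+1/q$ for $|x|>2$. Given a predictor $P$, the TOWER estimator [1], [2] is
$$T_k=\begin{cases}\epsilon q(X_k),&\text{if }|P_k\,q(X_k)|>\epsilon,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$
Conversely, every estimator with $T_k\in\{0,\epsilon q(X_k)\}$ is a TOWER estimator, with itself as predictor. A predictor is called *data-driven* if it is a measurable function of the data and, possibly, of independent random numbers.

A TOWER estimator is of *threshold type* if, in each level, it retains the coefficients whose $|X_k|$ exceeds a common threshold. The thresholds may depend on the data and on $F$. By (3), this is the case whenever $|P_k|$ is a nondecreasing function of $|X_k|$ within each level. Thus the Red-, Hard- and Soft-TOWER methods of [2] are of threshold type for every choice of their parameters.

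We consider the maximal risk
$$R_N(T)=\sup\Big\{E\|T-F\|^2:\ \sum_kb_kF_k^2\le M^2\Big\},\qquad b_k=a_k^{2p}. \tag{4}$$
Here $a_0=1$, and for $k\ge1$ we use either the *dyadic weights* $a_k=2^{\lfloor\log_2k\rfloor}$ of [2] or the *linear weights* $a_k=k$. Statements hold for both unless we specify one. The numbers $p,M,\sigma>0$ are fixed as $N\to\infty$. We put
$$K=(M/\epsilon)^{2/(2p+1)},$$
so that $K\to\infty$, $K=o(N)$, and the ball in (4) is $\sum b_k\theta_k^2\le K^{2p+1}$.

For a continuous $\psi\ge0$ on $[0,\infty)$, define
$$L_N(\psi)=\min_{\gamma\ge0}\Big\{\gamma M^2+\epsilon^2\sum_k\psi(\gamma b_k)\Big\}. \tag{5}$$
In this notation, Pinsker's theorem [12] states that the minimax risk over all estimators is $R_N^*\sim L_N(\psi^*)$, where $\psi^*(\gamma)=(1-\sqrt\gamma)_+^2$.

The regularization estimator is $Y_k/(1+\lambda b_k)$. Since $u^2/(1+u)^2\le u/4$, its maximal risk for $\lambda=4\gamma$ is at most
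$$\gamma M^2+\epsilon^2\sum_k(1+4\gamma b_k)^{-2}. \tag{6}$$

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

## III. EFFICIENCY OF THE TOWER METHOD

We begin with two facts about (5). Call $\psi$ a *profile* if it is continuous and nonincreasing, vanishes on $[1,\infty)$, and has $\psi(1/2)>0$.

**Lemma 1:** Let $\psi$ be a profile. For large $N$, we have $L_N(\psi)\asymp\epsilon^2K$, and every minimizer in (5) satisfies $\gamma_N\asymp K^{-2p}$. The constants depend only on $p$, an upper bound for $\psi(0)$ and a lower bound for $\psi(1/2)$.

**Proof:** The choice $\gamma=K^{-2p}$ gives $L_N(\psi)\le C\epsilon^2K$. Hence $\gamma_N\le CK^{-2p}$ and
$$\psi(1/2)\,\#\{k:\gamma_Nb_k\le1/2\}\le CK.$$
Since $K=o(N)$, this forces $\gamma_N\ge cK^{-2p}$. Therefore $L_N(\psi)\ge\gamma_NM^2\ge c\epsilon^2K$. ∎

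**Lemma 2:** Let $(\tau_i,B_i)$ be finitely many pairs of nonnegative numbers with $(\tau_0,B_0)=(0,0)$, and let $\psi(\gamma)=\max_i(B_i-\gamma\tau_i)$. There are labels $i(k)$ such that
$$\epsilon^2\sum_kb_k\tau_{i(k)}\le M^2,\qquad \epsilon^2\sum_kB_{i(k)}\ge L_N(\psi)-\epsilon^2\max_iB_i .$$

**Proof:** Maximize $\epsilon^2\sum_{k,i}w_{ki}B_i$ subject to $w_{ki}\ge0$, $\sum_iw_{ki}=1$ and $\epsilon^2\sum_{k,i}w_{ki}b_k\tau_i\le M^2$. By linear programming duality, the value is $L_N(\psi)$. An optimal vertex has at most $N+1$ nonzero entries, so at most one $k$ is split between labels. Give that $k$ the label $0$. ∎

For $X\sim N(\mu,1)$, let
$$\rho(\mu)=E\min\{\mu^2,(q(X)-\mu)^2\}.$$
This is the risk of the better of the two TOWER outputs, chosen with knowledge of $\mu$.

**Lemma 3:** We have $\rho(1/2)=1/4$, $\rho(1)\ge29/32$, $\rho(3/2)\ge27/16$ and $\rho(2)\ge17/8$.

**Proof:** For $\mu>0$, the minimum equals $\mu^2$ when $X\le2$ or $q(X)\ge2\mu$. This gives the first claim. For $t>1$, the event $q(X)\ge t$ has probability $\bar\Phi(t+1/t-\mu)$. Using $t=2$ for $\mu=1$, then $t=2,\frac52,3$ for $\mu=\frac32$, and $t=3,4$ for $\mu=2$, we obtain
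$$\begin{aligned}
\rho(1)&\ge\Phi(1)+\bar\Phi(\tfrac32)>0.908,\\
\rho(\tfrac32)&\ge\tfrac94\Phi(\tfrac12)+\tfrac14\bar\Phi(1)+\tfrac34\bar\Phi(\tfrac75)+\tfrac54\bar\Phi(\tfrac{11}6)>1.697,\\
\rho(2)&\ge2+\bar\Phi(\tfrac43)+3\bar\Phi(\tfrac94)>2.127 .
\end{aligned}$$
These numbers exceed the stated fractions. ∎

The four values define the profile
$$\psi_0(\gamma)=\max\Big\{0,\ \tfrac14-\tfrac14\gamma,\ \tfrac{29}{32}-\gamma,\ \tfrac{27}{16}-\tfrac94\gamma,\ \tfrac{17}8-4\gamma\Big\}. \tag{7}$$
Its corners are at $\frac14,\frac58,\frac78$ and $1$, where it equals $2(1-\gamma)^2$. Since also $\psi_0(0)>2$, convexity of the parabola gives $\psi_0(\gamma)\ge2(1-\gamma)_+^2\ge2\psi^*(\gamma)$.

**Theorem 1:** Let the predictor be arbitrary, and allow it to depend on $F$.

i) For all $p>0$ and all $N$, $\ R_N(T)\ge L_N(\psi_0)-\frac{17}8\epsilon^2$.

ii) Let the weights be dyadic and $p\ge1/2$. For all large $N$, there is a $\lambda$ such that regularization, applied to data of noise variance $2\sigma^2$, has a smaller maximal risk than every TOWER estimator applied to data of noise variance $\sigma^2$.

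**Proof:** i) The risk at $F$ is at least $\epsilon^2\sum_k\rho(\theta_k)$. Apply Lemma 2 to the five lines in (7), and take $\theta_k=\sqrt{\tau_{i(k)}}$.

ii) Let $\gamma_N$ minimize (5) for $\psi_0$, and put $D(\gamma)=\psi_0(\gamma)-2(1+4\gamma)^{-2}$. By i) and by (6) with $2\epsilon^2$ in place of $\epsilon^2$, it suffices to show that $\sum_kD(\gamma_Nb_k)\to\infty$.

Both $D(\gamma)$ and $D(\gamma)-1/(8\gamma^2)$ are concave on each linear piece of $\psi_0$ and increasing on $[1,\infty)$. The relevant values are

| $\gamma$ | $0$ | $\frac1{32}$ | $\frac14$ | $\frac12$ | $\frac58$ | $\frac78$ | $1$ |
|---|---|---|---|---|---|---|---|
| $D(\gamma)$ | $\frac18$ | $\frac{34}{81}$ | $\frac58$ | $\frac{49}{144}$ | $\frac9{32}-\frac8{49}$ | $\frac1{32}-\frac8{81}$ | $-\frac2{25}$ |

Consequently, $D\ge\frac18$ on $[0,\frac12]$, $D\ge\frac{49}{144}$ on $[\frac1{32},\frac12]$, and $D\ge-\frac2{25}$ everywhere. Moreover, $D(\gamma)-1/(8\gamma^2)\ge-0.231$ for $\gamma\ge\frac12$.

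Write $u_j=\gamma_N2^{2pj}$, and let $j$ be the first level with $u_j>1/2$. By Lemma 1, $2^j\asymp K$. There are $2^j$ indices below level $j$, and half of them lie in level $j-1$. For the levels above $j$, we use $D(\gamma)\ge-1/(8\gamma^2)$ and $u_{i+1}\ge2u_i$. This gives
$$2^{-j}\sum_kD(\gamma_Nb_k)\ge\frac1{16}+\frac12D(u_{j-1})+D(u_j)-\frac1{2u_{j+1}^2}.$$
If $u_{j-1}\ge1/32$, the right side is at least $\frac1{16}+\frac{49}{288}-0.231>0.001$, because $2u_{j+1}^2\ge8u_j^2$. Otherwise $u_{j+1}=u_j^2/u_{j-1}>8$, and the right side is at least $\frac18-\frac2{25}-\frac1{128}>0.03$. ∎

We now turn to the exact constant. A *rule* is a measurable function $d:\mathbb R\to[0,1]$, interpreted as the probability of keeping a coefficient. Its risk for $X\sim N(\mu,1)$ is
$$r(d,\mu)=E\big[d(X)(q(X)-\mu)^2+(1-d(X))\mu^2\big],$$
which is continuous in $\mu$. The values of $d$ on $[-2,2]$ are irrelevant. Define
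$$\Psi(\gamma)=\inf_d\ \sup_{\mu\in\mathbb R}\ \{r(d,\mu)-\gamma\mu^2\}. \tag{8}$$
For a prior $G$, put $\tau(G)=\int\mu^2\,dG$ and $B(G)=\inf_d\int r(d,\mu)\,dG$. Let $\Psi^\uparrow$ and $B^\uparrow$ be the same quantities with $d$ restricted to nondecreasing functions of $|x|$.

**Lemma 4:** The infimum in (8) is attained, and
$$\Psi(\gamma)=\sup\{B(G)-\gamma\tau(G):\ G\text{ finitely supported}\}. \tag{9}$$
The same statements hold for $\Psi^\uparrow$ with $B^\uparrow$. Both functions are profiles, and
$$2(1-\gamma)_+^2\le\Psi(\gamma)\le\Psi^\uparrow(\gamma)\le\tfrac72(1-\gamma)_+ . \tag{10}$$

**Proof:** Both classes of rules are convex and weak* compact in $L^\infty$, the second by Helly's selection theorem. The map $d\mapsto r(d,\mu)$ is affine and weak* continuous. By the minimax theorem [10], $\min\sup=\sup\min$ for a function on a product of convex sets that is affine in each variable and continuous in the first, provided that the first set is compact. This gives attainment and (9).

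Next we show that $r(1,\mu)\le7/2$. With $h(x)=x-q(x)$, Stein's identity [13] gives
$$r(1,\mu)=1+\int\phi(x-\mu)\,d\nu(x),\qquad d\nu=h^2dx-2\,dh .$$
The measure $\nu$ is even, negative on $(-\sqrt2,\sqrt2)$ and nonnegative elsewhere. Its mass on $[\sqrt2,\infty)$ is
$$\frac{8-2\sqrt2}3+\frac23+2\sqrt2<5.22 .$$
For $x\ge\sqrt2$, the numbers $|x-\mu|$ and $|x+\mu|$ have sum at least $2\sqrt2$. According to whether the smaller one is below $0.8$ or not,
$$\phi(x-\mu)+\phi(x+\mu)\le\max\{\phi(0)+\phi(2),\ \phi(0.8)+\phi(\sqrt2)\}<0.46 .$$
Hence $r(1,\mu)\le1+0.46\cdot5.22<7/2$.

The constant rule $d\equiv(1-\gamma)_+$ now gives the upper bound in (10). The lower bound follows from $r(d,\mu)\ge\rho(\mu)$ and (7). Finally, by (9) both functions are convex, nonincreasing and lower semicontinuous, and hence continuous on $[0,\infty)$. ∎

We will use the following estimate twice. If $d^A$ is obtained from $d$ by setting it equal to $1$ for $|x|>A$, then the Cauchy–Schwarz and Chebyshev inequalities give
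$$r(d^A,\mu)-r(d,\mu)\le E\big[(|Z|+2)^2\,1\{|X|>A\}\big]\le C(1+\mu^2)/A . \tag{11}$$

**Theorem 2:** Let $0<\gamma<1$. The minimizer in (8) is unique almost everywhere on $|x|>2$. It is the indicator of a symmetric set $S_\gamma$, which consists of infinitely many bounded intervals separated by gaps of positive length. Only finitely many of them meet any bounded set, and
$$\limsup_{\mu\to\infty}\ \Pr(\mu+Z\notin S_\gamma)=\gamma. \tag{12}$$

**Proof:** We first find a least favorable prior. Let $G_n$ be a maximizing sequence in (9). Since $B\le7/2$, the moments $\tau(G_n)$ are bounded. Along a subsequence, $G_n$ therefore converges weakly to a prior $G$ with $\tau(G)\le\liminf\tau(G_n)$.

By (11), for priors with finite second moment the infimum defining $B$ may be restricted to the rules $d^A$. Their risks are bounded and continuous, so $B(G)\ge\limsup B(G_n)$. For any minimizer $d$ in (8), it follows that
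$$\Psi(\gamma)\le B(G)-\gamma\tau(G)\le\int\{r(d,\mu)-\gamma\mu^2\}\,dG\le\Psi(\gamma).$$
Thus $d$ attains $B(G)$, and
$$r(d,\mu)\le\Psi(\gamma)+\gamma\mu^2\ \text{ for all }\mu,\quad\text{with equality on the support of }G. \tag{13}$$

Let $f_G=G*\phi$, and let $\xi(x)=x+f_G'(x)/f_G(x)$ be the posterior mean. It is real analytic on the whole line, and
$$\int r(d,\mu)\,dG=\tau(G)+\int d(x)\,q(x)\{q(x)-2\xi(x)\}f_G(x)\,dx .$$
If $|x|>2$ and $q(x)=2\xi(x)$, the equation $q^2-xq+1=0$ gives
$$4\xi(x)^2-2x\xi(x)+1=0 .$$
The left side is analytic on $\mathbb R$ and positive at $x=0$, so it has finitely many zeros in each bounded set. Therefore, almost everywhere on $|x|>2$, every minimizer is the indicator of
$$S_\gamma=\{x:\ q(x)(q(x)-2\xi(x))<0\},$$
which is a locally finite union of intervals. The reflection of a minimizer is a minimizer, so $S_\gamma$ is symmetric up to a null set.

Put $\kappa(\mu)=\Pr(\mu+Z\notin S_\gamma)$. Then
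$$\mu^2\kappa(\mu)\le r(1_{S_\gamma},\mu)\le\mu^2\kappa(\mu)+\tfrac72,$$
and (13) gives $\limsup_{\mu\to\infty}\kappa(\mu)\le\gamma$. If $G$ had bounded support, then $\xi$ would be bounded, $S_\gamma$ would be bounded, and $\kappa(\mu)$ would tend to $1$. Hence the support is unbounded, and the equality in (13) yields (12).

Since $0<\gamma<1$, (12) shows that both $S_\gamma$ and its complement have positive measure on every half-line. After a modification on a null set, $S_\gamma$ has the stated form. ∎

The next lemma is stated in a form that also serves Section IV. A *corrector with $m$ branches* is a list of Borel functions $g_1,\dots,g_m$, not depending on $k$ or $N$, together with $g_0=0$. An estimator *conforms* to it if $T_k=\epsilon g_{i_k}(X_k)$, where the indices $i_k$ are data-driven. The Bayes risk of the corrector is
$$B(G)=E\min_iE\big[(g_i(X)-\mu)^2\mid X\big]\le\tau(G).$$
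TOWER is the case $m=1$, $g_1=q$, and the two definitions of $B$ then agree.

**Lemma 5:** Let $\mathcal F$ be a finite set of priors with finite fourth moments, containing the point mass at $0$.

i) Let $\psi(\gamma)=\max_{G\in\mathcal F}\{B(G)-\gamma\tau(G)\}$. Then $R_N(T)\ge L_N(\psi)-o(\epsilon^2K)$, uniformly over the estimators that conform to the corrector.

ii) The same holds for TOWER estimators of threshold type, with $B^\uparrow$ in place of $B$.

**Proof:** Fix $0<\eta<1$. Lemma 2, applied with $(1-\eta)M^2$ in place of $M^2$, gives priors $G_k\in\mathcal F$ with
$$\sum_kb_k\tau(G_k)\le(1-\eta)K^{2p+1},\qquad \sum_kB(G_k)\ge(1-\eta)\epsilon^{-2}L_N(\psi)-C .$$
Replace $G_k$ by the point mass at $0$ whenever $b_k>K^{2p+1/2}$. Since $B\le\tau$, this lowers the second sum by at most $\sqrt K$. Call $k$ *active* if $\tau(G_k)>0$. The first inequality shows that the number $n$ of active indices satisfies $cn^{2p+1}\le K^{2p+1}$, so $n\le CK$.

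Draw the $\theta_k$ independently from the $G_k$. The variance of $\sum b_k\theta_k^2$ is at most $CK^{4p+3/2}$. Hence $\theta$ lies outside the ball with probability at most $C\eta^{-2}K^{-1/2}$. For fixed $A$, let
$$\ell_k=\min\{A,(T_k/\epsilon-\theta_k)^2\}.$$
The sum of the active $\ell_k$ is at most $CAK$, and so
$$\epsilon^{-2}R_N(T)\ge\sum_{k\text{ active}}E\ell_k-o(K).$$

i) Given all the data, the law of $\theta_k$ depends only on $X_k$. Therefore $E\ell_k$ is at least the scalar Bayes risk of the corrector for the loss truncated at $A$. By monotone convergence, this is at least $B(G_k)-\eta$ when $A$ is large. Since $L_N(\psi)=O(\epsilon^2K)$ and $\eta$ is arbitrary, the claim follows.

ii) With threshold $t$, the truncated loss has the form
$$\ell_k(t)=\min(A,\theta_k^2)+V_k1\{|X_k|>t\},\qquad |V_k|\le A .$$
The untruncated loss is at most $\theta_k^2+(|Z_k|+2)^2$. Hence, for large $A$, we have $E\ell_k(t)\ge B^\uparrow(G_k)-\eta$ for every fixed $t$.

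Consider the $n_j$ active indices of level $j$. Symmetrize with random signs, order the indices by $|X_k|$, and apply Doob's inequality to the partial sums. This gives
$$E\sup_t\Big|\sum_k\big(V_k1\{|X_k|>t\}-E[V_k1\{|X_k|>t\}]\big)\Big|\le4A\sqrt{n_j}.$$
Thresholds that depend on the data and on $\theta$ therefore gain at most $4A\sum_j\sqrt{n_j}\le4A\sqrt{(J+1)n}=o(K)$. We conclude as in i). ∎

We can now state the exact result.

**Theorem 3:** Let $p>0$ and $M>0$.

i) The infimum of $R_N(T)$ over TOWER estimators with data-driven predictors is $(1+o(1))L_N(\Psi)$.

ii) There is a nonrandomized data-driven predictor, depending neither on $p$ nor on $M$, for which $R_N(T)=(1+o(1))L_N(\Psi)$ for all $p$ and $M$.

iii) There is a constant $c_p>0$ such that, for large $N$, every TOWER estimator of threshold type has $R_N(T)\ge(1+c_p)L_N(\Psi)$.

The proof of ii) is given in the Appendix.

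**Proof of i) and iii):** i) Let $\gamma_N$ minimize (5) for $\Psi$. Keep coefficient $k$ exactly when $\gamma_Nb_k<1$ and $X_k\in S_{\gamma_Nb_k}$. The risk at index $k$ is at most $\epsilon^2\Psi(\gamma_Nb_k)+\gamma_Nb_kF_k^2$. Summing over $k$ gives $R_N(T)\le L_N(\Psi)$.

For the converse, let $0<\eta\le1/4$. By (9) and the compactness of $[0,1]$, we can choose $\mathcal F$ in Lemma 5 so that $\Psi-\eta\le\psi\le\Psi$. Then $\psi$ is a profile, and Lemma 1 applies with constants independent of $\eta$. At the minimizer for $\psi$, only $CK$ indices have $\gamma b_k<1$. Hence $L_N(\psi)\ge L_N(\Psi)-C\eta\epsilon^2K$. Apply Lemma 5 i) and let $\eta\to0$.

iii) The same argument with Lemma 5 ii) gives $R_N(T)\ge(1-o(1))L_N(\Psi^\uparrow)$. The infimum defining $\Psi^\uparrow$ is attained, and by Theorem 2 no monotone rule attains $\Psi$. Therefore $\Psi^\uparrow>\Psi$ on $(0,1)$. By continuity, $\Psi^\uparrow-\Psi\ge c$ on $[4^{-2p}/2,\,1/2]$.

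Let $\gamma_N$ now be the minimizer for $\Psi^\uparrow$, and put $x=(2\gamma_N)^{-1/(2p)}\asymp K$. For $x/2\le k\le x$, the number $\gamma_Nb_k$ lies in the above interval. Thus $L_N(\Psi^\uparrow)\ge L_N(\Psi)+c\epsilon^2K$, and Lemma 1 completes the proof. ∎

## IV. COMPARISON WITH OTHER CORRECTORS

In this section the weights are linear. For a profile $\psi$, put $I(\psi)=\int_0^1\psi(u^{2p})\,du$. When $\gamma\asymp K^{-2p}$, the sum in (5) equals $\gamma^{-1/(2p)}I(\psi)+O(1)$. Hence Lemma 1 gives
$$L_N(\psi)\sim(2p+1)\,M^{2/(2p+1)}\Big(\frac{\sigma^2I(\psi)}{2pN}\Big)^{2p/(2p+1)}. \tag{14}$$
Pinsker's bound corresponds to
$$I^*=I(\psi^*)=\frac{2p^2}{(p+1)(2p+1)}.$$

We define the *efficiency* of a sequence of estimators as $\limsup_N(R_N^*/R_N(T))^{1+1/(2p)}$. It is the fraction of the sample that a minimax estimator needs to reach the same risk. If $R_N(T)\sim L_N(\psi)$, the efficiency is $I^*/I(\psi)$.

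**Theorem 4:** Let the weights be linear and $p>0$. Consider data-driven, possibly randomized, estimators.

i) The largest efficiency of a TOWER estimator is $I^*/I(\Psi)$, and
$$\frac{2p}{7(p+1)}\le\frac{I^*}{I(\Psi)}\le\frac{4p+1}{8(p+1)}<\frac12 .$$

ii) The largest efficiency of a subset selection estimator, that is, one with $T_k\in\{0,Y_k\}$, is $p/(p+1)$.

iii) Estimators that conform to a corrector with $m$ branches have efficiency at most $1-c/m^2$. For a suitable corrector, efficiency at least $1-C/m^2$ is attained. The constants depend only on $p$.

**Proof:** Part i) follows from Theorem 3, (10) and (14).

For the construction in iii), let $s_i=(i/m)^2$, $0\le i\le m$, and use the functions $(1-s_i)x$, of which $m$ are nonzero. Let $s_i\le s\le s_{i+1}$. Independently of the data, choose $S\in\{s_i,s_{i+1}\}$ at random with $ES^2=s^2$. Then
$$s-ES=\frac{(s-s_i)(s_{i+1}-s)}{s_i+s_{i+1}}\le\frac1{2m^2}.$$
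The risk of $(1-S)X$ is $s^2\mu^2+\psi(s^2)$, where
$$\psi(s^2)=E(1-S)^2\le(1-s)^2+m^{-2}.$$
Extend $\psi$ by zero beyond $1$, and take $s^2=\min(1,\gamma_Nb_k)$ at index $k$, where $\gamma_N$ minimizes (5). This gives $R_N(T)\le L_N(\psi)$ with $I(\psi)\le I^*+m^{-2}$.

For $m=1$, this construction is subset selection, with $\psi(\gamma)=(1-\gamma)_+$ and $I(\psi)=2p/(2p+1)$. Under the prior $N(0,1)$, the posterior mean $x/2$ is equidistant from $0$ and $x$, so that $B=\tau=1$. Lemma 5 therefore gives the same profile as a lower bound. This proves ii).

It remains to prove the first claim in iii). Let $G_s=N(0,1/s-1)$ for $0<s\le1$. Under this prior $X\sim N(0,1/s)$, and the posterior has mean $(1-s)X$ and variance $1-s$. Therefore
$$B(G_s)-s^2\tau(G_s)=(1-s)^2+\Delta(s),\qquad \Delta(s)=E\min_i\big(g_i(X)-(1-s)X\big)^2 .$$
For $s\in[\frac14,\frac12]$, the density of $X$ is bounded below on $[1,2]$. For each $x\in[1,2]$, at least half of the interval $[\frac14,\frac12]$ is at distance at least $1/(16(m+1))$ from all the $m+1$ points $1-g_i(x)/x$. By Fubini's theorem, $\int_{1/4}^{1/2}\Delta(s)\,ds\ge c/m^2$.

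The substitution $s=u^p$ now shows that the function $\bar\psi(\gamma)=\sup_s\{B(G_s)-\gamma\tau(G_s)\}$ has $I(\bar\psi)\ge I^*+c/m^2$. As a supremum of affine functions, $\bar\psi$ is the increasing limit of a sequence of maxima over finitely many $s$. Lemma 5, (14) and monotone convergence complete the proof. ∎

Table I evaluates these formulas. Its first row is the known efficiency of optimally tuned regularization (cf. [3]), namely $4^aI^*/\{\Gamma(1+a)\Gamma(2-a)\}$ with $a=1/(2p)$.

**TABLE I. Efficiency on Sobolev balls with linear weights**

| Method | $p=1/2$ | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|---|
| Regularization, uncorrected | 0.667 | 0.849 | 0.905 | 0.942 |
| Best subset selection | 0.333 | 0.500 | 0.667 | 0.800 |
| Best TOWER, upper bound | 0.250 | 0.313 | 0.375 | 0.425 |
| Best TOWER, lower bound | 0.095 | 0.142 | 0.190 | 0.228 |

## V. CONCLUSIONS

For white Gaussian noise of known variance, a change of predictor can lower the maximal risk of the TOWER method on a Sobolev ball to $(1+o(1))L_N(\Psi)$, and no data-driven predictor can lower it further. This is a strict improvement on Red-TOWER with any choice of its parameter, and it can be obtained adaptively. For $p\ge1/2$ and large samples, it still falls short of what tuned, uncorrected regularization achieves at twice the noise variance.

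The loss comes from iterating. A single Wiener step with a suitable nonrandom first guess reproduces Pinsker's filter. The limit of the iteration leaves the predictor only a choice between two values, and by Theorem 4 no fixed finite list of shrinking functions is fully efficient.

These results do not conflict with [2]. The theorems there concern the order of the risk, and the experiments use signals with sparse wavelet expansions. The signals that limit TOWER in Theorem 1 have of order $K$ coefficients between one half and two times the noise level.

## APPENDIX
## PROOF OF THEOREM 3 ii)

We first construct an estimator for a block of $n$ indices, in the units of (1). Let $\tau$ be the average of $\theta_k^2$ over the block, and fix $0<\eta<1$. Throughout, "large $n$" means larger than a number that depends only on $\eta$.

*Step 1) A finite family of rules.* Choose $0<\delta\le\eta/2$ so that $\Psi$ varies by at most $\eta/2$ on intervals of length $2\delta$. Choose $A$ so that the right side of (11) is at most $\delta(1+\mu^2)$. Let $u_0=q$, and for integers $i$ with $0<i\delta<1$ let
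$$u_i(x)=q(x)\,1\{x\in S_{i\delta}\text{ or }|x|>A\}.$$
Given $\gamma\in[\eta,1]$, take $i$ with $\gamma-2\delta<i\delta\le\gamma-\delta$. By (11) and (13),
$$E(u_i(X)-\mu)^2\le\Psi(\gamma)+\gamma\mu^2+\eta\qquad\text{for all }\mu. \tag{15}$$
The index chosen for $\gamma=1$ also serves for all $\gamma>1$.

*Step 2) Selection of a rule.* The functions $v_i(x)=u_i(x)-x$ are bounded, and
$$E(u_i(X)-\mu)^2=1+Ev_i(X)^2+2E[Zv_i(X)].$$
Let $\omega$ be a centered normal density of small variance, and put $H_i=1+v_i^2+2(v_i*\omega)'$. This function is bounded. By Stein's identity, the bias of $H_i(X)$ as an estimate of the risk is at most $2\|v_i\|_\infty\|\phi'-\phi'*\omega\|_1$, uniformly in $\mu$. Choose $\omega$ so that this is at most $\eta$ for every $i$.

Let $\ell_i$ be the loss of $u_i$ on the block, let $\hat\ell_i=\sum_kH_i(X_k)$, and let $\hat\imath$ be the smallest index minimizing $\hat\ell_i$. For each $i$,
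$$\ell_{\hat\imath}\le\ell_i+2\max_{i'}|\ell_{i'}-\hat\ell_{i'}|.$$
Each difference $\ell_{i'}-\hat\ell_{i'}$ is a sum of independent terms whose variances are bounded uniformly in $\theta$. The maximum therefore has expectation at most $n\eta+C_\eta\sqrt n$. For large $n$,
$$E\ell_{\hat\imath}\le\min_iE\ell_i+3n\eta. \tag{16}$$

*Step 3) An energy test.* Set the whole block to zero if $\sum X_k^2\le n(1+2\eta)$, and otherwise apply $u_{\hat\imath}$. Let $\varrho$ be the resulting risk on the block.

The contribution of the first case is at most $4n\eta$ for large $n$. This is clear if $\tau\le4\eta$. If $\tau>4\eta$, note that $\sum X_k^2$ has mean $n(1+\tau)$ and variance $n(2+4\tau)$. By Chebyshev's inequality, the contribution is then at most $8/\tau+16\le2/\eta+16$. Together with (15), (16) and $r(1,\mu)\le7/2$, this gives
$$\varrho\le n\{\Psi(\gamma)+\gamma\tau+8\eta\}\quad(\gamma\ge\eta),\qquad\text{and}\qquad\varrho\le11n. \tag{17}$$

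If $\tau\ge\eta$, the choice $\gamma=1$ gives $\varrho\le9n\tau$. If $\tau<\eta$, Chernoff's bound shows that the block survives the test with probability at most $2e^{-c_\eta n}$. Since $\ell_{\hat\imath}\le2\sum Z_k^2+C_\eta n$, the Cauchy–Schwarz inequality then gives $\varrho\le n\tau+n^{-2}$ for large $n$. In all cases,
$$\varrho\le9n\tau+n^{-2}. \tag{18}$$

*Step 4) Summation over blocks.* Divide level $j$ into consecutive blocks of length $2^{\lfloor j/2\rfloor}$. Choose $\eta_j\to0$ so slowly that (17) and (18) hold with $\eta=\eta_j$ on these blocks for all $j\ge j_0$. For $k<2^{j_0}$, use $u_0$, at a total cost $O(1)$. After multiplication by $\epsilon$, this is a TOWER estimator with itself as predictor. It involves neither $p$ nor $M$.

Fix $\Lambda>1$, and let $\theta$ lie in the ball. By the second bound in (17), the levels with $2^j<K/\Lambda$ contribute at most $22K/\Lambda+O(1)$. By (18), the levels with $2^j>\Lambda K$ contribute at most $9\Lambda^{-2p}K+O(1)$.

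Let $\gamma_N$ minimize (5) for $\Psi$. On each remaining block, apply the first bound in (17) with $\gamma$ equal to $\gamma_N$ times the smallest $b_k$ in the block. By Lemma 1, these values of $\gamma$ lie in a fixed compact subset of $(0,\infty)$, so they exceed $\eta_j$ for large $N$. Within these blocks, the ratio of the largest weight to the smallest tends uniformly to $1$. Since $\Psi$ is continuous, their total contribution is at most
$$\gamma_NK^{2p+1}+\sum_k\Psi(\gamma_Nb_k)+o(K)=\epsilon^{-2}L_N(\Psi)+o(K).$$

All the bounds are uniform over the ball. Letting $N\to\infty$ and then $\Lambda\to\infty$ gives $R_N(T)\le(1+o(1))L_N(\Psi)$. The reverse inequality is part i). ∎

## REFERENCES

[1] U. Amato and C. Angelini, "TOWER – Telescopic optimal wavelet estimator of the risk," 2000, CNR institutional archive, handle 20.500.14243/126026.

[2] U. Amato and Q. Jin, "Convergence of the Red-TOWER method for removing noise from data," *IEEE Trans. Signal Processing*, vol. 49, 2001.

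[3] C. K. Carter, G. K. Eagleson, and B. W. Silverman, "A comparison of the Reinsch and Speckman splines," *Biometrika*, vol. 79, pp. 81–91, 1992.

[4] L. Dai, K. Chen, Z. Sun, Z. Liu, and G. Li, "Broken adaptive ridge regression and its asymptotic properties," *J. Multivariate Anal.*, vol. 168, pp. 334–351, 2018.

[5] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, pp. 277–303, 1994.

[6] D. L. Donoho and I. M. Johnstone, "Adapting to unknown smoothness via wavelet shrinkage," *J. Amer. Statist. Assoc.*, vol. 90, pp. 1200–1224, 1995.

[7] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, pp. 879–921, 1998.

[8] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, pp. 1416–1437, 1990.

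[9] S. Yu. Efromovich and M. S. Pinsker, "A learning algorithm for nonparametric filtering," *Automat. Remote Control*, vol. 45, pp. 1434–1440, 1984.

[10] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, pp. 42–47, 1953.

[11] W. J. Hemmerle, "An explicit solution for generalized ridge regression," *Technometrics*, vol. 17, pp. 309–314, 1975.

[12] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems Inform. Transmission*, vol. 16, pp. 120–133, 1980.

[13] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[14] C.-H. Zhang, "General empirical Bayes wavelet methods and exactly adaptive minimax estimation," *Ann. Statist.*, vol. 33, pp. 54–100, 2005.
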